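# A short proof of the detection theorems for a random number of disorders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observed sequence consists of at most three Markov segments, separated by unobserved moments $0\le\theta_1\le\theta_2$. Szajowski constructed rules that maximize the probability of stopping between these moments, and the probability of indicating both exactly. We derive both solutions from one telescoping inequality for joint densities. No filtering equations and no results of single or multiple optimal stopping theory are needed. The argument also proves that the recursion defining the first rule converges, and it reduces that rule to a threshold test for one statistic. Several slips in the printed statements are corrected.

**MSC:** Primary 60G40; Secondary 62L15.

**Key words:** disorder problem, sequential detection, optimal stopping, Markov process, double stopping.

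## 1. Introduction

Let $X_0,X_1,\dots$ be observed one at a time. The transition law of the sequence changes at a random moment $\theta_1$ and again at $\theta_2\ge\theta_1$. Either of the first two segments may be empty. The observer wants to raise an alarm during the middle segment, or else to announce each change as it occurs. In quality control, for instance, the first task is to react to a fault before a second one follows.

The Bayesian theory of a single disorder is due to Shiryaev [10]. Bojdecki [1] proposed maximizing the probability of a correct stop. For two disorders this criterion was studied by Yoshida [18] and Szajowski [13, 14]. Szajowski [15] then allowed $\theta_1=0$ and $\theta_1=\theta_2$. His proof derives recursions for four posterior processes, builds Markov chains from them, and applies the stopping theorems of [1, 10]. For two alarms it also uses the multiple stopping theory of Haggstrom [4] and Nikolaev [9]. Related criteria for independent observations are treated through likelihood ratios by Moustakides [7], Tartakovsky et al. [17], and Tajer and Heydari [16]. Markov data are considered in [8]. We know of no later simplification of the proof in [15].

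This paper reproves the main results of [15], namely Theorem 4.1 and the solution of the two-alarm problem in Theorems 5.1 and 5.2. Numbering refers to the arXiv version. We never divide by the density of the observations. The densities that matter then obey linear recursions, and every optimality claim follows from Lemma 3.2 below. The only tools are Tonelli's theorem, bounded convergence and the contraction principle.

The underlying ideas are classical. Lemma 3.2 is Snell's verification argument [12] (see also [2]), written for densities. The cancellation of the normalizing factor and the representation of values by linear forms go back to Smallwood and Sondik [11]. Unnormalized filters are developed systematically in [3]. Our contribution is the resulting short proof, together with a monotonicity argument for the limits $R^*$ and $S^*$, whose separate existence is used but not established in [15].

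The problems are stated in Section 2 and the two lemmas in Section 3. The main results are Theorems 4.1 and 5.1. The Appendix translates them into the notation of [15] and lists the necessary corrections to the statements printed there.

## 2. Formulation of the problems

Let $\mu$ be a $\sigma$-finite measure on a measurable space $E$. Let $f^i_x(y)$, $i=0,1,2$, be finite, jointly measurable transition densities with respect to $\mu$. Fix $\pi,\rho\in[0,1]$ and $p_i=1-q_i\in(0,1)$, and put $\bar\pi=1-\pi$, $\bar\rho=1-\rho$. The moments $\theta_1$ and $\theta_2-\theta_1$ are independent, with

$$
\begin{aligned}
P(\theta_1=0)&=\pi, & P(\theta_1=j)&=\bar\pi p_1^{j-1}q_1,\\
P(\theta_2-\theta_1=0)&=\rho, & P(\theta_2-\theta_1=j)&=\bar\rho p_2^{j-1}q_2\qquad(j\ge1).
\end{aligned}
$$

Put $i(n)=\mathbb I_{\{\theta_1\le n\}}+\mathbb I_{\{\theta_2\le n\}}$. Under $P_x$ we have $X_0=x$. Given $(\theta_1,\theta_2)$ and the earlier observations, $X_n$ has density $f^{i(n)}_{X_{n-1}}$. This is the model of [15], without its condition on the ratios of the densities.

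Stopping times refer to $\mathcal F_n=\sigma(X_0,\dots,X_n)$. They may be infinite, which counts as failure. The suprema below do not change if only finite stopping times are admitted, since truncation at $N$ loses at most $P(\theta_2>N)$.

### 2.1. Stopping between the disorders

Find a stopping time attaining

$$
\sup_\tau P_x(\theta_1\le\tau<\theta_2).\tag{2.1}
$$

### 2.2. Indicating both disorders

Find a pair of stopping times attaining

$$
\sup_{\tau\le\sigma}P_x(\tau=\theta_1,\ \sigma=\theta_2).\tag{2.2}
$$

This is the problem $\mathrm D_{00}$ of [15].

## 3. On some joint densities

Fix $x_0=x$ and write $\varphi^i_n=f^i_{x_{n-1}}(x_n)$. Functions and subsets of $E^n$ are identified with $\mathcal F_n$-measurable variables and events. The space $E^0$ is a single point of mass one. For an event $A$ determined by $(\theta_1,\theta_2)$, define

$$
L_n[A](x_1,\dots,x_n)=\mathbf E\Big(\mathbb I_A\prod_{s=1}^n\varphi_s^{i(s)}\Big),
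$$

where the expectation is over $(\theta_1,\theta_2)$ only. By the definition of the model,

$$
P_x(A\cap C)=\int_C L_n[A]\,d\mu^n,\qquad C\in\mathcal F_n.\tag{3.1}
$$

In particular, $P_x(A\mid\mathcal F_n)=L_n[A]/L_n[\Omega]$ a.s. For $0\le m\le n$ put

$$
\begin{gathered}
a_n=L_n[n<\theta_1<\theta_2],\qquad b_n=L_n[\theta_1\le n<\theta_2],\qquad d_n=L_n[\theta_1>n],\\
a_{mn}=L_n[\theta_1=m,\ \theta_2>n],\qquad b_{mn}=L_n[\theta_1=m,\ \theta_2=n].
\end{gathered}
$$

**Lemma 3.1.** *We have $d_0=\bar\pi$, $a_0=\bar\pi\bar\rho$, $b_0=a_{00}=\pi\bar\rho$, $b_{00}=\pi\rho$, and*

$$
d_{n+1}=p_1\varphi^0_{n+1}d_n,\qquad a_{n+1,n+1}=q_1\bar\rho\,\varphi^1_{n+1}d_n,\qquad b_{n+1,n+1}=q_1\rho\,\varphi^2_{n+1}d_n,\tag{3.2}
$$

$$
a_{m,n+1}=p_2\varphi^1_{n+1}a_{mn},\qquad b_{m,n+1}=q_2\varphi^2_{n+1}a_{mn},\tag{3.3}
$$

$$
a_{n+1}=p_1\varphi^0_{n+1}a_n,\qquad b_{n+1}=\varphi^1_{n+1}(q_1a_n+p_2b_n).\tag{3.4}
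$$

*Proof.* The initial values are prior probabilities. On each of the events $\{\theta_1>n\}$ and $\{\theta_1=m,\theta_2>n\}$, the indices $i(1),\dots,i(n)$ are fixed. Given the first event, $i(n+1)$ equals $0,1,2$ with probabilities $p_1,\ q_1\bar\rho,\ q_1\rho$. Given the second, it equals $1,2$ with probabilities $p_2,\ q_2$. This yields (3.2) and (3.3). Then (3.4) follows from $a_n=\bar\rho d_n$ and $b_n=\sum_{m\le n}a_{mn}$. ∎

**Lemma 3.2.** *Fix $m\ge0$ and $C\in\mathcal F_m$. For $n\ge m$ let $h_n,u_n$ be nonnegative measurable functions on $E^n$, and put $u_n^+=\int u_{n+1}\,\mu(dx_{n+1})$. Assume that*

$$
u_n=\max\{h_n,u_n^+\}\le L_n[\theta_2\ge n].
$$

*Then every stopping time $\tau$ with $\tau\ge m$ on $C$ satisfies*

$$
\sum_{n\ge m}\int_{C\cap\{\tau=n\}}h_n\,d\mu^n\le\int_C u_m\,d\mu^m.
$$

*Equality holds if, for all $n\ge m$, we have $h_n\ge u_n^+$ on $C\cap\{\tau=n\}$ and $h_n\le u_n^+$ on $C\cap\{\tau>n\}$.*

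*Proof.* Let $I_n=\int_{C\cap\{\tau\ge n\}}u_n\,d\mu^n$. The set $C\cap\{\tau>n\}$ does not depend on $x_{n+1}$, so Tonelli's theorem gives $I_{n+1}=\int_{C\cap\{\tau>n\}}u_n^+\,d\mu^n$. Hence

$$
I_n\ge\int_{C\cap\{\tau=n\}}h_n\,d\mu^n+I_{n+1},
$$

with equality under the stated condition. Sum over $n\ge m$ and note that $I_n\le P(\theta_2\ge n)\to0$ by (3.1). ∎

## 4. Detection of the middle segment

### 4.1. The stopping problem and its solution

For a state $z=(x,a,b)\in E\times[0,\infty)^2$ and $y\in E$, put

$$
z^y=\big(y,\ p_1f^0_x(y)\,a,\ f^1_x(y)(q_1a+p_2b)\big),\qquad Tv(z)=\int v(z^y)\,\mu(dy).
$$

By (3.4), the states $z_n=(x_n,a_n,b_n)$ satisfy $z_{n+1}=z_n^{x_{n+1}}$, starting from $z_0=(x,\bar\pi\bar\rho,\pi\bar\rho)$.

For a pair $(R,S)$ of measurable functions of $z$ with values in $[0,1]$, define another such pair by

$$
\begin{aligned}
\tilde R(z)&=p_1\int R(z^y)f^0_x(y)\,\mu(dy)+q_1\int S(z^y)f^1_x(y)\,\mu(dy),\\
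\tilde S(z)&=p_2\int S(z^y)f^1_x(y)\,\mu(dy).
\end{aligned}
$$

Substituting the definition of $z^y$ gives

$$
T(aR+bS)=a\tilde R+b\tilde S.\tag{4.1}
$$

The recursion of [15] starts from $(R^1,S^1)=(0,1)$ and reads

$$
B_k=\{z: b\ge a\tilde R^k+b\tilde S^k\},\qquad
(R^{k+1},S^{k+1})=\begin{cases}(0,1)&\text{on }B_k,\\ (\tilde R^k,\tilde S^k)&\text{off }B_k.\end{cases}\tag{4.2}
$$

**Theorem 4.1.** *(a) The functions $R^k$ increase to a limit $R^*$, and the functions $S^k$ decrease to a limit $S^*$. Let*

$$
B^*=\{z: b\ge a\tilde R^*+b\tilde S^*\},\qquad \tau_m^*=\inf\{n\ge m: z_n\in B^*\}.
$$

*Then $\tau^*_m$ maximizes $P_x(\theta_1\le\tau<\theta_2)$ among stopping times $\tau\ge m$. In particular, $\tau_0^*$ solves (2.1). The rules are a.s. unchanged if $a_n,b_n$ are replaced by the posterior probabilities $P_x(n<\theta_1<\theta_2\mid\mathcal F_n)$ and $P_x(\theta_1\le n<\theta_2\mid\mathcal F_n)$.*

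*(b) The value of (2.1) is $\max\{\pi\bar\rho,V_0(x)\}$, where*

$$
V_0(x)=\bar\pi\bar\rho\,\tilde R^*(z_0)+\pi\bar\rho\,\tilde S^*(z_0)
$$

*is the value among stopping times $\tau\ge1$. We have $\tau_0^*=0$ if $\pi\bar\rho\ge V_0(x)$, and $\tau_0^*=\tau_1^*$ otherwise.*

*Proof. Convergence.* Put $W_k=aR^k+bS^k$. By (4.1) and (4.2),

$$
W_1=b,\qquad W_{k+1}=\max\{b,TW_k\},\qquad B_k=\{b\ge TW_k\}.
$$

Since $W_2\ge W_1$ and $T$ preserves order, the functions $W_k$ increase and the sets $B_k$ decrease.

Clearly $S^2\le S^1$. Suppose $S^{k+1}\le S^k$. On $B_k$ we have $S^{k+2}\le1=S^{k+1}$. A point outside $B_k$ is also outside $B_{k+1}$, so there $S^{k+2}=\tilde S^{k+1}\le\tilde S^k=S^{k+1}$. Thus $S^k$ decreases, and therefore $aR^k=W_k-bS^k$ increases. States with $a=0$ lie in every $B_k$, so $R^k=0$ at these states. Hence $R^k$ increases everywhere.

By (4.1) and bounded convergence, $W=aR^*+bS^*$ satisfies

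$$
W=\max\{b,TW\}\le a+b,\qquad B^*=\{b\ge TW\}.\tag{4.3}
$$

*Optimality.* By (3.1),

$$
P_x(\theta_1\le\tau<\theta_2)=\sum_n\int_{\{\tau=n\}}b_n\,d\mu^n.
$$

Apply Lemma 3.2 with $C=\Omega$, $h_n=b_n$ and $u_n=W(z_n)$. Here $u_n^+=TW(z_n)$, and the hypotheses follow from (4.3) and $a_n+b_n\le L_n[\theta_2\ge n]$. So the success probability of any $\tau\ge m$ is at most $\int W(z_m)\,d\mu^m$, and $\tau^*_m$ attains this bound. For $m=1$ the bound is $TW(z_0)=V_0(x)$. For $m=0$ it is $W(z_0)=\max\{\pi\bar\rho,V_0(x)\}$. Moreover, $z_0\in B^*$ exactly when $\pi\bar\rho\ge V_0(x)$.

*Normalization.* Multiplying $(a,b)$ by a positive number commutes with $z\mapsto z^y$. By induction it leaves $R^k$, $S^k$ and $B_k$ unchanged, and hence also $B^*$. The posterior probabilities are $(a_n,b_n)/L_n[\Omega]$, which completes the proof. ∎

### 4.2. Remarks

The stopping set has a simpler description, which is not needed for Theorem 4.1.

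**Corollary 4.1.** *There is a function $c:E\to[q_1/q_2,\,1/q_2]$, depending only on $p_1,p_2,f^0,f^1$, such that $B^*=\{(x,a,b): b\ge c(x)a\}$.*

*Proof.* Raising $b$ by $t\ge0$ raises the last coordinate of $z^y$ by $p_2f^1_x(y)t$. So if $W_k$ is nondecreasing and $1$-Lipschitz in $b$, then $TW_k$ is nondecreasing and $p_2$-Lipschitz in $b$. By induction this holds for all $k$, and it passes to the limit. Thus $b-TW(x,1,b)$ is continuous and strictly increasing in $b$. From $b\le W\le a+b$ we get

$$
q_1+p_2b\le TW(x,1,b)\le1+p_2b,
$$

so this function has a unique zero $c(x)\in[q_1/q_2,1/q_2]$. Scaling covers all $a>0$, and states with $a=0$ belong to $B^*$. ∎

If $\pi,\rho<1$ and $f^0>0$, the optimal rule therefore stops as soon as $\psi_n\ge c(X_n)$, where $\psi_n=b_n/a_n$ satisfies

$$
\psi_0=\frac{\pi}{\bar\pi},\qquad \psi_{n+1}=\frac{\varphi^1_{n+1}}{p_1\varphi^0_{n+1}}\,(q_1+p_2\psi_n).
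$$

This is a discounted form of Shiryaev's statistic. The rule involves neither $\rho$ nor $f^2$. For threshold results with delay costs, see Yakir [5] and Krishnamurthy [6].

## 5. Immediate detection of both disorders

### 5.1. Construction of the rules

Define measurable functions $g,w:E\to[0,1]$ by

$$
g(x)=\int\max\{q_2f^2_x(y),\ p_2f^1_x(y)g(y)\}\,\mu(dy),\tag{5.1}
$$

$$
w(x)=\int\max\{q_1e(x,y),\ p_1f^0_x(y)w(y)\}\,\mu(dy),\tag{5.2}
$$

where $e(x,y)=\max\{\rho f^2_x(y),\ \bar\rho f^1_x(y)g(y)\}$.

Bounding each maximum by a sum shows that the right-hand sides map $[0,1]$-valued functions to $[0,1]$-valued functions. They are contractions in the supremum norm, with constants $p_2$ and $p_1$. So $g$ and $w$ exist, are unique, and are the uniform limits of the iterates from any bounded nonnegative measurable starting function.

Put $e_n=e(x_{n-1},x_n)$ for $n\ge1$, and $e_0=\max\{\rho,\bar\rho g(x)\}$. The first alarm is given by

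$$
\hat\tau_m=\inf\{n\ge m: q_1e_n\ge p_1\varphi^0_n\,w(X_n)\}\quad(m\ge1),\qquad
\hat\tau_0=\begin{cases}0&\text{if }\pi e_0\ge\bar\pi w(x),\\ \hat\tau_1&\text{otherwise.}\end{cases}
$$

After a first alarm at time $m$, the second is given by

$$
\hat\sigma_m=\begin{cases}m&\text{if }\rho\varphi^2_m\ge\bar\rho\varphi^1_m\,g(X_m),\\ \inf\{n>m: q_2\varphi^2_n\ge p_2\varphi^1_n\,g(X_n)\}&\text{otherwise.}\end{cases}
$$

Here $\varphi^1_0=\varphi^2_0=1$ and $\hat\sigma_\infty=\infty$. For every stopping time $\tau$, the variable $\hat\sigma_\tau$ is a stopping time and $\hat\sigma_\tau\ge\tau$.

### 5.2. Solution of the double stopping problem

**Theorem 5.1.** *For every first alarm $\tau$, the choice $\sigma=\hat\sigma_\tau$ maximizes $P_x(\tau=\theta_1,\sigma=\theta_2)$. The pair $(\hat\tau_m,\hat\sigma_{\hat\tau_m})$ is optimal among pairs with $\tau\ge m$. In particular, $(\hat\tau_0,\hat\sigma_{\hat\tau_0})$ solves (2.2), and the value of that problem is*

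$$
\max\{\pi\rho,\ \pi\bar\rho\,g(x),\ \bar\pi\,w(x)\}.
$$

*Proof. The second alarm.* Fix $\tau\le\sigma$ and $m$. For $n\ge m$ put $u_{mn}=\max\{b_{mn},\,a_{mn}g(x_n)\}$. By (3.3),

$$
u_{m,n+1}=a_{mn}\max\{q_2\varphi^2_{n+1},\ p_2\varphi^1_{n+1}g(x_{n+1})\}.
$$

By (5.1), its integral over $x_{n+1}$ is $a_{mn}g(x_n)$. Also $u_{mn}\le a_{mn}+b_{mn}\le L_n[\theta_2\ge n]$. Apply Lemma 3.2 to $\sigma$, with $C=\{\tau=m\}$ and $h_n=b_{mn}$, and sum over $m$. This gives

$$
P_x(\tau=\theta_1,\sigma=\theta_2)=\sum_{m\le n}\int_{\{\tau=m,\,\sigma=n\}}b_{mn}\,d\mu^n\le\sum_m\int_{\{\tau=m\}}u_{mm}\,d\mu^m.\tag{5.3}
$$

The rule $\hat\sigma_m$ compares $b_{mn}$ with $a_{mn}g(x_n)$ after removing a common nonnegative factor, which is $\pi$, $q_1d_{m-1}$ or $a_{m,n-1}$. So equality holds for $\sigma=\hat\sigma_\tau$.

*The first alarm.* It remains to maximize the last sum in (5.3). We have $u_{00}=\pi e_0$ and, by (3.2), $u_{n+1,n+1}=q_1e_{n+1}d_n$. Put $U_n=\max\{u_{nn},\,d_nw(x_n)\}$. Then

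$$
U_{n+1}=d_n\max\{q_1e_{n+1},\ p_1\varphi^0_{n+1}w(x_{n+1})\}.
$$

By (5.2), its integral over $x_{n+1}$ is $d_nw(x_n)$. Also $U_n\le a_{nn}+b_{nn}+d_n\le L_n[\theta_2\ge n]$. Lemma 3.2, with $C=\Omega$ and $h_n=u_{nn}$, bounds the sum by $\int U_m\,d\mu^m$ for every $\tau\ge m$. The rule $\hat\tau_m$ compares $u_{nn}$ with $d_nw(x_n)$, again up to a common nonnegative factor, so it attains the bound. For $m=0$ the bound is $U_0=\max\{\pi e_0,\bar\pi w(x)\}$. ∎

## 6. Final remarks

The proofs do not require the optimal rules to be finite, and in general they are not. Take $E=\{0,1,2,\dots\}\times\{0,1\}$, $x=(0,0)$, $\pi=\rho=0$ and $p_1=p_2=1/2$. From $(n,\cdot)$, let the process move to $(n+1,1)$ with probability $4^{-n-1}$, $9/10$ or $5^{-n-1}$ under the laws $0$, $1$, $2$ respectively, and to $(n+1,0)$ otherwise. The three transition laws are equivalent.

The path whose second coordinates all vanish has positive probability, and along it $\varphi^1_n/\varphi^0_n\le2/15$. On this path $\psi_n<1\le c$ for all $n$, so $\tau_0^*=\infty$. Moreover, $g\ge1/2$ and $w\ge1/4$, so $e_n\le\varphi_n^1<\varphi_n^0w(X_n)$ for $n\ge1$. Hence $\hat\tau_0=\infty$ on this path as well.

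## Appendix. Relation to the original statements

Nothing in this appendix is used in the proofs above.

### A.1. Notation

The state in [15] consists of the previous and the current observation, together with the posterior probabilities $\alpha,\beta,\gamma$ of $\{\theta_1\le n\}$, $\{\theta_2\le n\}$ and $\{\theta_1=\theta_2>n\}$. It corresponds to our state $z$ with $x$ the current observation and

$$
a=1-\alpha-\gamma,\qquad b=\alpha-\beta.
$$

The updating map of [15] is defined by

$$
1-\alpha'=\frac{p_1(1-\alpha)f^0}{H},\qquad \gamma'=\frac{p_1\gamma f^0}{H},\qquad \beta'=\frac{(q_2\alpha+p_2\beta+q_1\gamma)f^2}{H},
$$

where $H=p_1(1-\alpha)f^0+(q_1a+p_2b)f^1+(q_2\alpha+p_2\beta+q_1\gamma)f^2$. Subtraction gives

$$
(a',b')=H^{-1}\big(p_1f^0a,\ f^1(q_1a+p_2b)\big).
$$

By scale invariance, formulae (4.7)–(4.9) of [15] are therefore our recursion (4.2).

Let $\hat z_n$ be $z_n$ with $(a_n,b_n)$ divided by $L_n[\Omega]$. If $v\ge0$ is homogeneous of degree one in $(a,b)$, then $\mathbf E_x(v(\hat z_{n+1})\mid\mathcal F_n)=Tv(\hat z_n)$. Indeed, by (3.1) both sides integrate over $C\in\mathcal F_n$ to $\int_C Tv(z_n)\,d\mu^n$. So the functions $\mathbf Q_x^{k-1}h$ and $h^*$ in Section 4 of [15] are $W_k$ and $W$.

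The functions $R^*$, $R^\star_\rho$ and $v^*$ in Section 5 of [15] are related to ours by

$$
g=\frac{q_2}{p_2}R^*,\qquad e(t,u)=f^1_t(u)R^\star_\rho(t,u),\qquad w(t)=q_1\int v^*(t,s)f^0_t(s)\,\mu(ds).
$$

Under these substitutions, the recursions for $r_n$ and $v_n$ used there become the iterations of (5.1) and (5.2).

### A.2. Corrections

1. In Theorem 4.1(a) of [15], the integrals must start from the current observation rather than the previous one. Also, a rule that inspects $X_{n+1}$ must stop at $n+1$ rather than at $n$. It is then our $\tau_1^*$.

2. In Theorem 4.1(b), the reward $p_2\bar\pi\rho$ for stopping at once must be $\pi\bar\rho$. The coefficient $\bar\pi\rho p_2$ in $V_0$ must be $\pi\bar\rho p_2$, as in the last display of the proof there. The printed value cannot be right: it is at least $p_2\bar\pi\rho$, whereas no rule succeeds with probability above $P(\theta_1<\theta_2)=\bar\rho$.

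3. The statement and the proof of Theorem 5.1 in [15] disagree in the superscripts of the densities and in a factor of the value. The version in the proof is the correct one. It is
$$
v^*(t,u)=\max\Big\{\frac{f^1_t(u)}{f^0_t(u)}R^\star_\rho(t,u),\ p_1\int v^*(u,s)f^0_u(s)\,\mu(ds)\Big\},
$$
with conditional value $(q_1/p_1)(1-\Pi^1_n)\,v^*(X_{n-1},X_n)$, where $\Pi^1_n=P_x(\theta_1\le n\mid\mathcal F_n)$. This equals our $U_n/L_n[\Omega]$.

4. In Theorem 5.2, the two alarms must be allowed to coincide, and the term $\pi$ in the value and in the test at time zero must be $\pi\max\{\rho,\bar\rho g(x)\}$. As printed, the theorem assigns probability at least $\pi$ to a subset of $\{\theta_1<\theta_2\}$, which is impossible when $\pi>\bar\rho$.
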